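# ON THE NUMBER OF RELAXATIONS NEEDED FOR THE GLOBAL SOLUTION OF LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of linear programming relaxations needed to certify that a linear program with $m$ linear complementarity constraints (LPCC) is infeasible, unbounded, or solvable. The logical Benders algorithm of Hu, Mitchell, Pang, Bennett, and Kunapuli does so in finitely many iterations. Let $\kappa$ be the least number such that $\kappa$ satisfiability cuts prove the optimal value and $\kappa$ cuts prove all nonoptimal pieces to be nonoptimal. We show that a random sparsification rule resolves every LPCC in $O(m\kappa\,1.5^m)$ expected iterations. We then give a deterministic, parameter-free algorithm that solves at most $\kappa\,(1.2258\ldots)^{m+o(m)}$ relaxations. More generally, it solves at most $\kappa^\rho\,2^{\beta(\rho)m+o(m)}$ relaxations for each fixed $\rho\ge1$, where $\beta$ is given by an entropy formula. Its combinatorial steps take at least exponential time and are not counted. When the number of side constraints is unrestricted, each exponent $\beta(\rho)$ is the best possible for methods that see the data only through relaxations, solved by an arbitrary solver.

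**1. Introduction.** Linear programs with linear complementarity constraints (LPCCs) are the simplest mathematical programs with equilibrium constraints, and they already include bilevel linear programs. An LPCC with $m$ complementarities splits into $2^m$ linear programs (LPs), called its pieces. To resolve it globally is to prove it infeasible, to prove it unbounded, or to produce a provably optimal solution.

Hu, Mitchell, Pang, Bennett, and Kunapuli [11] achieved this without a boundedness assumption or a big-M parameter, by a form of logic-based Benders decomposition [10]. Their Theorem 3.5 characterizes the three outcomes by systems of satisfiability cuts, and their Theorem 5.1 proves that their algorithm is finite, because no piece is visited twice. The method was extended to convex quadratic objectives in [1] and given stronger selection and sparsification procedures in [13]; a branch-and-cut alternative appears in [19]. We know of no general guarantee for these methods that improves on the number of pieces. Since a smallest certificate may itself have $2^m$ cuts, the natural question is how far an algorithm must be from the smallest certificate. Without its pre-processor, and with unfavorable dual rays, the algorithm of [11] can be off by a factor of order $2^m/\sqrt m$.

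The present paper determines the best possible factor, up to subexponential terms. We measure certificates by a number $\kappa$ defined in Section 2. It is the size of a smallest certificate for infeasible problems, and is within a factor $m$ of that size for solvable problems satisfying a uniqueness condition. A simple random rule, which uses the same kinds of subproblems as [11], lowers the factor to $O(m\,1.5^m)$. A deterministic algorithm lowers it to $2^{\tau m+o(m)}$, where
$$(1+\tau)^{1+\tau}=2\,\tau^{\tau},\qquad \tau=0.2938\ldots,\qquad 2^\tau=1.2258\ldots \tag{1.1}$$
For every fixed $\rho\ge1$, the same algorithm attains the smallest base in a bound of the form $\kappa^\rho\cdot\text{base}^{\,m+o(m)}$.

The upper bounds hold for all LPCCs, but they count subproblems and are not running times. The optimality statements concern methods that access the data only through relaxations, and they use instances with exponentially many side constraints. With $2m+2$ side constraints we prove the weaker lower bound $\kappa\,1.1^m$.

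Guarantees relative to a smallest proof are familiar in proof complexity. Refutations can be found in time quasi-polynomial in the smallest tree, and in time $2^{O(\sqrt{m\log s}\,\log m)}$ when a resolution proof of size $s$ exists [3, 5]; see [9] for related bounds in query learning. Bounds of this shape are stronger than ours for very small proofs, but they become trivial at exponential size. In integer programming, strong branching can be exponentially worse than the smallest tree [7].

Several of our tools have precedents. The random rule resembles monotone local search [8], and the deterministic algorithm uses the halving idea of [15]. Our key inequality, Proposition 4.1, is closest to Theorem 1.10 of Hunter, Milojević, Sudakov, and Tomon [12], which finds large cross-disjoint subfamilies with an exponent that is optimal up to a constant factor. We need the exact exponent on both sides at once. To obtain it we combine the passage from information cost to rectangles [4] with the device of revealing a few random coordinates [16]. Random intermediate sets are used to cover disjointness matrices in [17], and related entropy expressions for Kronecker powers appear in [18].

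Section 2 defines the certificates and the exponent $\beta(\rho)$. Section 3 analyzes the random rule. Section 4 proves the key inequality, on which the algorithm of Section 5 rests. Section 6 contains the lower bounds and concluding remarks.

**2. Preliminary Discussion.** With $x\in\Re^n$, $y\in\Re^m$, and $k$ side constraints, consider the LPCC
$$\begin{array}{ll}\underset{(x,y)}{\text{minimize}}& c^Tx+d^Ty\\ \text{subject to}& Ax+By\ge f\\ \text{and}& 0\le y\perp w\equiv q+Nx+My\ge0.\end{array}\tag{2.1}$$
A *cube* is a set $C=C_1\times\cdots\times C_m\subseteq\{0,1\}^m$ in which each $C_i$ is $\{0\}$, $\{1\}$, or $*\equiv\{0,1\}$. Coordinate $i$ is *free* if $C_i=*$ and *fixed* otherwise. The *cut* of $C$ is the satisfiability inequality
$$\sum_{i:\,C_i=\{0\}}z_i+\sum_{i:\,C_i=\{1\}}(1-z_i)\ge1,$$
which excludes exactly the points of $C$.

The relaxation LP$(C)$ is obtained from (2.1) by dropping the orthogonality and imposing $w_i=0$ if $C_i=\{0\}$ and $y_i=0$ if $C_i=\{1\}$. Its value is denoted $\psi(C)\in[-\infty,\infty]$. The one-point cubes are the pieces. If $\psi^*$ is the value of (2.1), then
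$$\psi^*=\min_{z\in\{0,1\}^m}\psi(z),\qquad\text{and}\qquad S\subseteq C\ \Rightarrow\ \psi(S)\ge\psi(C).\tag{2.2}$$
A piece $z$ is *optimal* if $\psi(z)=\psi^*$.

To *test* a cube is to solve its relaxation. Our algorithms begin by testing $\{0,1\}^m$. At any later time, let $\mathrm{lb}(z)$ be the largest value of a tested cube containing $z$, so that $\mathrm{lb}(z)\le\psi(z)$. Let $\mathrm{ub}$ be the least value of a tested piece, or $\infty$ if there is none. The stopping criterion is
$$\min_z\,\mathrm{lb}(z)\ \ge\ \mathrm{ub},\tag{2.3}$$
which says that the cuts of the tested cubes of value at least $\mathrm{ub}$ are inconsistent. It implies $\mathrm{ub}=\psi^*$. The LPCC is then infeasible if $\mathrm{ub}=\infty$, unbounded if $\mathrm{ub}=-\infty$, and otherwise solved by the best tested piece.

**2.1. The size of a certificate.** Define

- $\kappa_0$, the least number of cubes of value at least $\psi^*$ that cover $\{0,1\}^m$;
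- $\kappa_1$, the least number of cubes of value greater than $\psi^*$ that cover the nonoptimal pieces;
- $\kappa\equiv\max(\kappa_0,\kappa_1)$, so that $1\le\kappa\le2^m$.

By weak duality, a cube excluded by a point cut or a ray cut of [11] has value at least $\psi^*$. Hence $\kappa_0$ is at most the number of cuts in any certificate of infeasibility or optimality in [11, Theorem 3.5]. It is also at most the number of leaves of any completed branch-and-bound tree built on the relaxations LP$(C)$.

The number $\kappa_1$ accounts for locating an optimal piece, about which $\kappa_0$ says nothing: every feasible LPCC with zero objective has $\kappa_0=1$. For an infeasible LPCC we have $\kappa=\kappa_0$. If an optimal piece is supplied at the start, the proofs of our upper bounds apply with $\kappa_0$ in place of $\kappa$. The two numbers are also close in the absence of ties.

PROPOSITION 2.1. *Suppose that $\psi^*$ is finite and that exactly one vertex of the feasible region of* LP$(\{0,1\}^m)$ *has objective value $\psi^*$. Then $\kappa\le m\kappa_0$.*

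*Proof.* The feasible region of each LP$(C)$ is a face of this polyhedron. Thus $\psi(C)=\psi^*$ implies that the given vertex is feasible to LP$(C)$. In particular, the vertex is complementary.

Let $z$ be nonoptimal, and let $C\ni z$ be one of the $\kappa_0$ cubes. The vertex violates the equation imposed by some $z_i$, so the cube $\{z'\in C:z'_i=z_i\}$ has value greater than $\psi^*$. By complementarity, only one value of $z_i$ can occur for each $i$. Hence each $C$ gives rise to at most $m$ such cubes. □

**2.2. The exponent and a minimax formulation.** Logarithms are to base 2, and $H$ and $I$ denote entropy and mutual information; see [6] for their standard properties. Let $\Pi$ be the set of laws of a pair $(Z,C)$ in dimension one with $Z\in C$. For $\pi\in\Pi$ put $J(\pi)\equiv I(Z;C)$.

An *interpolant* is a random cube $S$, jointly distributed with $(Z,C)$, such that $Z\in S\subseteq C$. It is specified by the two probabilities $\Pr(S=*\mid Z=z,\,C=*)$, $z=0,1$. Given $S$, one of $Z$ and $C$ is constant. Therefore $I(Z;C\mid S)=0$, and
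$$I(Z;S)=J(\pi)+I(Z;S\mid C),\qquad I(C;S)=J(\pi)+I(C;S\mid Z).\tag{2.4}$$
For $\rho\ge1$ define
$$V(\pi)\equiv\min_{S}\,\max\{\,I(Z;S\mid C),\ I(C;S\mid Z)\,\},\qquad \beta(\rho)\equiv\max_{\pi\in\Pi}\,\{\,V(\pi)-(\rho-1)J(\pi)\,\}.\tag{2.5}$$
By compactness, the extrema are attained and $V$ is continuous.

PROPOSITION 2.2. *We have $\beta(1)=\tau$, with $\tau$ as in* (1.1). *Moreover, $\beta\ge0$, and $\beta(\rho)\to0$ as $\rho\to\infty$.*

*Proof.* Let $p=\Pr(C\ne*)$. For $0\le t\le1-p$, let $S_t$ be the interpolant whose two probabilities are equal and for which $\Pr(C=*,\,S_t\ne*)=t$. Let $\chi$ and $\chi'$ be the indicators of $C=*$ and $S_t=*$. Given $Z$, they determine $C$ and $S_t$, and $\chi'$ is independent of $Z$ given $\chi$. Hence
$$I(Z;S_t\mid C)=t\,H(Z\mid C=*)\le t,$$
$$I(C;S_t\mid Z)=H(\chi'\mid Z)-H(\chi'\mid\chi)\le I(\chi;\chi')=e(p,t),$$
where $e(p,t)\equiv t\log t-(p+t)\log(p+t)-(1-p)\log(1-p)$. Both inequalities are equalities if $\pi$ is symmetric under the exchange of 0 and 1.

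The function $e(p,\cdot)$ is nonincreasing and vanishes at $1-p$. The concave function $e(\cdot,\tau)$ is largest at $p=(1-\tau)/2$, where it equals $\tau$ by (1.1). Taking $t=\min(\tau,1-p)$ gives $V(\pi)\le\tau$.

Now let $\pi$ be symmetric with $p=(1-\tau)/2$. Both conditional informations are convex in the two probabilities of the interpolant and invariant under their exchange, so some $S_t$ attains $V(\pi)$. Since $\max\{t,e(p,t)\}\ge\tau$ for every $t$, we obtain $\beta(1)=\tau$.

Finally, if $J(\pi)=0$, then $Z$ is constant or $C=*$ almost surely. In either case there is a constant interpolant, so $V(\pi)=0$. This gives $\beta\ge0$. It also shows that $J$ is bounded away from zero on the compact set $\{V\ge\eta\}$ for each $\eta>0$, whence $\beta(\rho)\le\eta$ for large $\rho$. □

**3. Random Sparsification.** Our first algorithm sparsifies the full cut of the current piece by deleting terms at random.

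**The randomized algorithm**

*Step 0.* (Initialization) Test $\{0,1\}^m$.

*Step 1.* (Master problem) Choose any $z$ minimizing $\mathrm{lb}(z)$. If $\mathrm{lb}(z)\ge\mathrm{ub}$, stop.

*Step 2.* (Sparsification) Test $z$. Form a cube $S\ni z$ by freeing each coordinate independently with probability $1/3$, and test $S$. Return to Step 1.

An *iteration* is one execution of Step 2. Step 1 requires only satisfiability problems. Keep a level $\ell$, initially $\psi(\{0,1\}^m)$, and seek a point satisfying the cuts of all tested cubes of value greater than $\ell$. If there is none, raise $\ell$ to the next recorded value and try again. The level never exceeds $\min\mathrm{lb}$, and the total number of unsuccessful attempts is at most the number of LPs solved.

For a cube $C$, call an iteration a *$C$-iteration* if its point $z$ lies in $C$ and has $\mathrm{lb}(z)<\psi(C)$ when it is chosen.

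PROPOSITION 3.1. *For every cube $C$, the expected number of $C$-iterations is at most $2(m+2)(3/2)^m$.*

*Proof.* Let $C$ have $r$ free coordinates. A $C$-iteration at $z$ *settles* a point $z'\in C$ if $z'\in S\subseteq C$. This has probability
$$g(z,z')=(2/3)^{m-r}\,3^{-\mathrm{dist}(z,z')},$$
where dist is the Hamming distance. A settled point has $\mathrm{lb}\ge\psi(C)$, so it is not the point of a later $C$-iteration.

Let $\Gamma(z')$ be the sum of $g(z,z')$ over the $C$-iterations up to and including the first that settles $z'$, or over all of them if none does. Consider the process that equals the exponential of the running sum while $z'$ is unsettled, and zero afterwards. Since $(1-g)e^g\le1$, it is a nonnegative supermartingale starting at 1. As $g\le1$, the maximal inequality gives $\Pr(\Gamma(z')>s+1)\le e^{-s}$ for $s\ge0$. A union bound over $z'$ and integration yield
$$\mathbb E\max_{z'}\Gamma(z')\le m\ln2+2\le m+2.$$

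Let $z^1,\dots,z^L$ be the points of the $C$-iterations. Since $z^j$ is unsettled when it is chosen, $\sum_{i\le j}g(z^i,z^j)\le\Gamma(z^j)$. On the other hand, the matrix $g$ is $(2/3)^{m-r}$ times the $r$th Kronecker power of $\left[\begin{smallmatrix}1&1/3\\1/3&1\end{smallmatrix}\right]$. It is positive semidefinite, and the all-ones vector is an eigenvector with eigenvalue $2^r(2/3)^m$. Consequently
$$(2/3)^mL^2\ \le\ \sum_{i,j}g(z^i,z^j)\ \le\ 2L\max_{z'}\Gamma(z'),$$
and the claim follows. □

THEOREM 3.2. *The randomized algorithm resolves every LPCC in at most $2^m$ iterations. The expected number of iterations is at most $1+4(m+2)\,\kappa\,(3/2)^m$.*

*Proof.* A tested piece has $\mathrm{lb}(z)=\psi(z)\ge\mathrm{ub}$, so no piece is used twice. In every iteration $\mathrm{lb}(z)\le\psi^*$ and $\mathrm{lb}(z)<\mathrm{ub}$. If $\mathrm{ub}=\psi^*$, the iteration is a $C$-iteration for one of the $\kappa_0$ cubes. If $\mathrm{ub}>\psi^*$ and $z$ is nonoptimal, it is a $C$-iteration for one of the $\kappa_1$ cubes. The remaining case occurs at most once. Now apply Proposition 3.1. □

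**3.1. An example.** As in [2], we place an easy obstruction beside Jeroslow's parity constraint [14]. Let $m$ be even, take a zero objective, and impose
$$0\le y\perp\mathbf 1-y\ge0,\qquad \tfrac13\le y_1\le\tfrac23,\qquad \sum_{i=2}^m y_i=\frac{m-1}2 .$$
The two cubes that fix only $z_1$ are infeasible, so $\kappa=2$. A cube in which $z_1$ is free is infeasible exactly when it fixes at least $m/2$ coordinates to the same value. Every piece lies in such a cube, so an LP solver may always return a ray whose cut omits $z_1$.

The sparsification in [11] only deletes terms. With this solver, therefore, all cuts generated by Steps 1–5 of that algorithm omit $z_1$. Each of them excludes at most one of the pieces with $z_1=0$ and exactly $m/2$ ones. Those steps thus solve at least $\binom{m-1}{m/2}=\Omega(2^m/\sqrt m)$ LPs.

**4. Balanced Lists of Cubes.** A tested cube is useful in one of two ways. If its value is high, it disposes of the pieces inside it. If its value is low, it shows that no cube containing it belongs to a certificate. The next result provides a cube that is useful in either case.

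PROPOSITION 4.1. *There is an absolute constant $\gamma$ with the following property. For every $\rho\ge1$ and every random pair $(Z,C)$ of a point and a cube in $\{0,1\}^m$ with $Z\in C$, some fixed cube $S$ satisfies*
$$\min\{\Pr(Z\in S),\ \Pr(S\subseteq C)\}\ \ge\ 2^{-\rho I(Z;C)-\beta(\rho)m-\gamma m^{2/3}}.$$

*Proof.* Put $\eta=m^{-1/3}$. We generate $T=(T_1,\dots,T_m)$ in order. Let $\pi_i\in\Pi$ be the conditional law of $(Z_i,C_i)$ given $T_{<i}$, and let $R_i$ be an independent bit with $\Pr(R_i=1)=\eta$.

- If $R_i=1$, put $T_i=(Z_i,C_i)$ and $S_i=C_i$.
- If $R_i=0$, draw $S_i$ from $(Z_i,C_i)$, with fresh randomness, according to an interpolant attaining $V(\pi_i)$. Put $T_i=S_i$.

Then $T_i$ takes at most seven values and determines $R_i$ and $S_i$. Given $T_{<i}$, it depends on $(Z,C)$ only through $(Z_i,C_i)$. The cube $S(T)\equiv S_1\times\cdots\times S_m$ satisfies $Z\in S(T)\subseteq C$.

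We first bound the laws $\pi_i$. With every term conditioned on the value of $T_{<i}$,
$$\begin{aligned}I(Z;C)-I(Z;C\mid T_i)&=I(Z;T_i)+I(C;T_i)-I(Z,C;T_i)\\&\ge I(Z_i;T_i)+I(C_i;T_i)-I(Z_i,C_i;T_i)\\&=I(Z_i;C_i)-I(Z_i;C_i\mid T_i)\ =\ J(\pi_i).\end{aligned}$$
The last equality holds because each value of $T_i$ fixes $Z_i$ or $C_i$. Averaging and telescoping give $\sum_i\mathbb E J(\pi_i)\le I(Z;C)$. Hence, by (2.5),
$$\sum_i\mathbb E\,V(\pi_i)\le\beta(\rho)m+(\rho-1)I(Z;C).\tag{4.1}$$

Next define, with probabilities evaluated at the realized values,
$$D_i=\log\frac{\Pr(T_i\mid Z_i,C_i,T_{<i})}{\Pr(T_i\mid C_i,T_{<i})},\qquad D'_i=\log\frac{\Pr(T_i\mid Z_i,C_i,T_{<i})}{\Pr(T_i\mid Z_i,T_{<i})}.$$
The conditional mean $\bar D_i\equiv\mathbb E[D_i\mid T_{<i}]$ equals $I(Z_i;T_i\mid C_i)$ computed given $T_{<i}$. Splitting on $R_i$ shows that $\bar D_i\le V(\pi_i)+\eta$. Likewise $\bar D'_i\equiv\mathbb E[D'_i\mid T_{<i}]\le V(\pi_i)+\eta$, because $C_i$ has at most two values given $Z_i$.

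The bits $R_i$ serve to keep $\sum D_i$ close to $\sum\bar D_i$. Put $G_i=\mathbb E[D_i\mid Z,C,T_{<i}]-\bar D_i$, which is a function of $(Z_i,C_i,T_{<i})$, and write
$$D_i-\bar D_i=\big(D_i-\bar D_i-R_iG_i/\eta\big)+R_iG_i/\eta .$$
The first terms are martingale differences for the filtration generated by $(Z,C,T_{\le i})$. The second terms are martingale differences for the filtration generated by $T_{\le i}$: indeed $R_iG_i$ is a function of $T_{\le i}$, and $\mathbb E[G_i\mid T_{<i}]=0$.

The sum $\sum_t p_t\log^2p_t$ is bounded over distributions on seven points, so $\mathbb E D_i^2=O(1)$. By Jensen's inequality the same holds for $\bar D_i$ and $G_i$. Both martingale differences therefore have second moment $O(1/\eta)$, and
$$\mathbb E\Big|\sum_i(D_i-\bar D_i)\Big|=O(\sqrt{m/\eta})=O(m^{2/3}).$$
The same estimate holds for $D'_i$. With (4.1), this gives
$$\mathbb E\max\Big\{\sum_iD_i,\ \sum_iD'_i\Big\}\le\beta(\rho)m+(\rho-1)I(Z;C)+O(m^{2/3}).\tag{4.2}$$

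Finally, for a fixed cube $S$ let $\mu(S)=\Pr(Z\in S)$ and $\nu(S)=\Pr(S\subseteq C)$. Put
$$\iota=\log\frac{\Pr(Z,C)}{\Pr(Z)\Pr(C)},\quad \xi=-\log\mu(S(T))-\iota-\sum_iD_i,\quad \xi'=-\log\nu(S(T))-\iota-\sum_iD'_i .$$
Summing over the values $(z,\tilde C,t)$ of $(Z,C,T)$ that have positive probability, we find
$$\mathbb E\,2^{\xi}=\sum_{z,\tilde C,t}\frac{\Pr(z)}{\mu(S(t))}\,\Pr(\tilde C)\prod_i\Pr(t_i\mid\tilde C_i,t_{<i})\le1 .$$
Here one sums first over $z\in S(t)$, then over $t_m,\dots,t_1$, and then over $\tilde C$. Symmetrically $\mathbb E\,2^{\xi'}\le1$, so $\mathbb E\max(\xi,\xi')\le\log\mathbb E(2^\xi+2^{\xi'})\le1$. Since $\mathbb E\,\iota=I(Z;C)$, inequality (4.2) yields
$$\mathbb E\max\{-\log\mu(S(T)),\,-\log\nu(S(T))\}\le\rho I(Z;C)+\beta(\rho)m+O(m^{2/3}).$$
Some value of $S(T)$ is the desired cube. □

From now on $\varepsilon\equiv1/(8m)$. A list of $2L$ cubes, with repetitions allowed, is *balanced* for the law of $(Z,C)$ if every choice of $L$ entries has two properties: $Z$ lies in one of them with probability at least $\varepsilon$, and $C$ contains one of them with probability at least $\varepsilon$.

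COROLLARY 4.2. *In the setting of Proposition* 4.1, *there is a balanced list with $L=\lceil Q\rceil$, where*
$$Q=2^{\rho(I(Z;C)+2)+\beta(\rho)m+\gamma m^{2/3}}.$$

*Proof.* We maintain weights $a(z)\in[0,1]$ on points and $b(C)\in[0,1]$ on cubes, all initially 1. At step $j\le2L$ we select a cube $S^j$. We then lower $a$ on points of $S^j$, and $b$ on cubes containing $S^j$, so that $\mathbb E\,a(Z)$ and $\mathbb E\,b(C)$ each fall by exactly $\varepsilon/L$. Any $L$ such steps remove total weight $\varepsilon$ on each side, so the resulting list is balanced.

It remains to show that each step is possible. Before it, both expectations are at least $1-2\varepsilon$. Let $\mathcal E$ be an event with $\Pr(\mathcal E\mid Z,C)=a(Z)b(C)$. Then $\Pr(\mathcal E)\ge1-4\varepsilon=1-1/(2m)$, and
$$\Pr(\mathcal E)\,I(Z;C\mid\mathcal E)\le I(Z;C\mid 1_{\mathcal E})\le I(Z;C)+1 .$$
As $I(Z;C\mid\mathcal E)\le m$, it follows that $I(Z;C\mid\mathcal E)\le I(Z;C)+2$. Proposition 4.1, applied conditionally on $\mathcal E$, gives a cube $S^j$ with
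$$\mathbb E\big[a(Z)1_{Z\in S^j}\big]\ge\Pr(\mathcal E,\ Z\in S^j)\ge\frac1{2Q}\ge\frac\varepsilon L ,$$
and with the same bound for $\mathbb E[b(C)1_{S^j\subseteq C}]$. Thus enough weight is available. □

**5. The Deterministic Algorithm.** The algorithm maintains a guess $K$ for $\kappa$, a set $U$ of pieces, and a family $W$ of candidate cubes. For $U\neq\emptyset$, let $\Delta(U,W,K)$ be the polytope of probability vectors $P$ on the pairs $(z,C)$ with $C\in W$ and $z\in U\cap C$ that satisfy
$$P(z)\le\frac4{|U|},\qquad P(z,C)\le\frac{4K}{|U|}\,P(C),\tag{5.1}$$
where $P(z)$ and $P(C)$ are the marginals. Under any such $P$ we have $H(Z)\le\log|U|$ and $H(Z\mid C)\ge\log(|U|/(4K))$. Hence
$$I(Z;C)\le\log(4K).\tag{5.2}$$

A *$K$-net* of $U$ is a nonempty set $Y\subseteq U$ such that every family of at most $K$ cubes covering $Y$ covers at least half of $U$. There is one with $|Y|\le2mK$. Indeed, there are at most $3^{mK}$ nonempty families, and one that covers less than half of $U$ contains $2mK$ independent uniform points of $U$ with probability at most $4^{-mK}$.

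**The algorithm**

*Step 0.* (Initialization) Test $\{0,1\}^m$ and set $K=1$.

*Step 1.* (Starting a sweep) Set $U=\{0,1\}^m$.

*Step 2.* (Starting a pass) Test the pieces of a smallest $K$-net of $U$. Let $W$ be the family of all cubes.

*Step 3.* (Testing a list) If $\Delta(U,W,K)=\emptyset$, go to Step 4. Otherwise choose a rational $P\in\Delta(U,W,K)$ whose entropy is within $\varepsilon/2$ of the maximum. Test a shortest balanced list for $P$, and number it so that $\psi(S^1)\le\dots\le\psi(S^{2L})$. Delete from $W$ every cube that contains one of $S^1,\dots,S^L$. Repeat this step.

*Step 4.* (Ending a pass) Delete from $U$ the $\lceil|U|/(32m)\rceil$ points with the largest values of $\mathrm{lb}$. If $U\ne\emptyset$, go to Step 2.

*Step 5.* (Termination) If (2.3) holds, stop. Otherwise double $K$ and go to Step 1.

Ties are broken by any fixed rule. All choices are finite computations, and none requires knowledge of $\kappa$, $\rho$, or $\psi^*$.

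PROPOSITION 5.1. *The following two statements hold for every pass.*

(a) *At most $32m^2+1$ lists are tested.*

(b) *If at most $K$ cubes, each of value at least $\theta$, cover at least half of $U$, then every point deleted in Step* 4 *has $\mathrm{lb}\ge\theta$.*

*Proof.* Let $\Lambda(W)$ be the maximum entropy on $\Delta(U,W,K)$. There are at most $4^m$ pairs, so $0\le\Lambda(W)\le2m$. Suppose that Step 3 uses $P$ and replaces $W$ by $W'$, and that $P'$ attains $\Lambda(W')$.

Draw a pair from $P$ or from $P'$ according to a fair coin. As the list is balanced, the drawn cube lies in $W\setminus W'$ with probability at least $\varepsilon/2$, and in that case it reveals the coin. The mutual information between the coin and the pair is thus at least $\varepsilon/2$. By convexity of the polytope,
$$\Lambda(W)\ge H\Big(\frac{P+P'}2\Big)\ge\frac{H(P)+H(P')}2+\frac\varepsilon2 .$$
Since $H(P)\ge\Lambda(W)-\varepsilon/2$, we get $\Lambda(W')\le\Lambda(W)-\varepsilon/2$. This proves (a).

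For (b), assign each covered point of $U$ to one of the given cubes containing it. Discard the cubes that receive fewer than $|U|/(4K)$ points, together with those points. At least $|U|/4$ assigned pairs remain, and the uniform distribution on them satisfies (5.1). Hence the polytope is nonempty as long as $W$ contains all the given cubes.

One of these cubes must therefore be deleted in Step 3. It contains some $S^j$ with $j\le L$, so $\psi(S^j)\ge\theta$ by (2.2). Then $S^{L+1},\dots,S^{2L}$ all have value at least $\theta$. Their union has $P$-probability at least $\varepsilon$, so by (5.1) it contains at least $\varepsilon|U|/4=|U|/(32m)$ points of $U$. All these points have $\mathrm{lb}\ge\theta$, and (b) follows. □

We can now state the main result.

THEOREM 5.2. *The algorithm resolves every LPCC. For every $\rho\ge1$, the number of relaxations that it solves is at most*
$$(32\kappa)^{\rho}\;2^{\beta(\rho)m+O(m^{2/3})},$$
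*with an absolute implied constant. In particular, this number is at most $\kappa\,2^{\tau m+O(m^{2/3})}=O(\kappa\,1.226^m)$.*

*Proof.* We show that (2.3) holds at the end of any sweep with $K\ge\kappa$. Every point is deleted during the sweep. Applying Proposition 5.1(b) to the $\kappa_0$ cubes therefore gives $\min\mathrm{lb}\ge\psi^*$.

Suppose that $\mathrm{ub}>\psi^*$ at the end of the sweep. Then every net consists of nonoptimal pieces and is covered by the $\kappa_1$ cubes. These cubes consequently cover at least half of $U$ in every pass. Proposition 5.1(b), with $\theta$ the least of their values, gives $\min\mathrm{lb}>\psi^*$. This is impossible because $\mathrm{lb}\le\psi$. Hence $\mathrm{ub}=\psi^*$ and (2.3) holds.

It follows that $K<2\kappa$ throughout, and that there are at most $m+1$ sweeps. A pass multiplies $|U|$ by at most $1-1/(32m)$, so a sweep has $O(m^2)$ passes. Each pass tests at most $2mK$ pieces and $O(m^2)$ lists. By (5.2) and Corollary 4.2, a list has at most $2\lceil(16K)^\rho\,2^{\beta(\rho)m+\gamma m^{2/3}}\rceil$ entries. Multiplying these bounds proves the first estimate. The second follows from Proposition 2.2. □

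The count is exponentially smaller than $2^m$ whenever $\kappa\le1.63^m$. By Proposition 2.2, it is $2^{o(m)}$ whenever $\kappa=2^{o(m)}$. It can also be capped at $2^{m+1}$, at the cost of a factor 2 in the theorem, by switching to enumeration after $2^m$ tests.

**6. Lower Bounds.** A *relaxation method* is a procedure, possibly randomized and of unlimited computing power, that knows the dimensions of (2.1) and accesses the data only by submitting cubes to an LP solver. The solver returns the value together with optimal primal and dual solutions, or with a ray proving infeasibility or unboundedness. It may return any correct answer. On an infeasible LPCC, the method may stop only when the cuts of the returned dual rays are inconsistent.

This class contains our two algorithms, Steps 1–5 of the algorithm of [11] with its LP-based feasibility recovery, and branch-and-bound on the complementarities. It does not contain methods that add cutting planes in $(x,y)$ or solve other auxiliary LPs built from the data.

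We use the following estimate [6, Theorem 11.1.3]. If a distribution of entropy $H$ on $a$ symbols has probabilities that are multiples of $1/s$, then the number of sequences of length $s$ with that empirical distribution lies between $(s+1)^{-a}2^{sH}$ and $2^{sH}$.

THEOREM 6.1. *Fix $\rho\ge1$ and a relaxation method, and let $m$ run through the perfect squares. There are an infeasible LPCC, with $m$ complementarities and $2^{O(m)}$ side constraints, and a correct solver, for which the method solves at least*
$$\kappa^\rho\,2^{\beta(\rho)m-o(m)}$$
*relaxations with probability at least $1/2$.*

*Proof.* Let $\pi$ attain $\beta(\rho)$, and write $J=J(\pi)$ and $V=V(\pi)$. Let $m=s^2$, and choose $\pi_s\in\Pi$ whose probabilities are multiples of $1/s$, with $\pi_s\to\pi$. Let $(\hat Z,\hat C)$ have law $\pi_s$.

Split the coordinates into $s$ blocks of size $s$. Let $U$ be the set of points whose empirical distribution on every block is the law of $\hat Z$. Define a family $W$ of cubes in the same way from $\hat C$. Then
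$$|U|=2^{mH(\hat Z)-o(m)},\qquad |W|=2^{mH(\hat C)-o(m)}.$$
A law in $\Pi$ is determined by its marginals. Hence each cube of $W$ contains the same number $2^{mH(\hat Z\mid\hat C)-o(m)}$ of points of $U$, which is a fraction $\delta=2^{-mJ+o(m)}$ of $U$. By symmetry and double counting, each point of $U$ lies in the fraction $\delta$ of $W$.

For a cube $S$, let $\mu(S)$ be the fraction of $U$ lying in $S$, and $\nu(S)$ the fraction of $W$ containing $S$. Define $Q$ by $1/Q=\max_S\min\{\mu(S),\nu(S)\}$. We claim that
$$Q\ge2^{m(J+V)-o(m)}.\tag{6.1}$$
Suppose that $z\in S\subseteq C$ with $z\in U$ and $C\in W$. The empirical distribution of the triples $(z_i,S_i,C_i)$ defines an interpolant $\hat S$ for $\pi_s$. The laws of $(\hat Z,\hat S)$ and of $(\hat S,\hat C)$ are determined by their marginals, so they do not depend on the choice of $z$ and $C$. Thus $|S\cap U|\le2^{mH(\hat Z\mid\hat S)}$, and at most $2^{mH(\hat C\mid\hat S)}$ cubes of $W$ contain $S$. It follows that
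$$\mu(S)\le2^{-mI(\hat Z;\hat S)+o(m)},\qquad\nu(S)\le2^{-mI(\hat C;\hat S)+o(m)},$$
uniformly in $S$. Now (2.4), (2.5), and continuity give (6.1).

Call $S$ a *decoy* if $\mu(S)\le1/Q$. Subcubes of decoys are decoys, and every other cube has $\nu(S)\le1/Q$. Draw $K=\lceil(m+2)/\delta\rceil$ *hidden* cubes independently and uniformly from $W$. Form the LPCC with $n=m$, $w=x$, zero objective, bounds $x,y\le\mathbf 1$, and the constraint
$$\sum_{i:\,C_i=\{0\}}w_i+\sum_{i:\,C_i=\{1\}}y_i\ge1\tag{6.2}$$
for every decoy and every hidden cube $C$. If $S\subseteq C$, then (6.2) alone makes LP$(S)$ infeasible, through a ray whose cut excludes exactly $C$. If $S$ lies in no such $C$, then setting every unrestricted variable to 1 gives a feasible point.

The solver answers a decoy with the ray of that decoy's own constraint. It answers any other cube with the ray of the first hidden cube containing it, if there is one. Otherwise it returns the feasible point just described and the zero dual solution.

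The hidden cubes cover $U$ with probability at least $1-2^me^{-(m+2)}\ge3/4$. The complement of $U$ is covered by at most $s2^s$ decoys, each fixing one block. So when the hidden cubes cover $U$, the LPCC is infeasible and
$$\kappa\le K+s2^s\le2^{mJ+o(m)}.\tag{6.3}$$

Consider the first $L=\lfloor Q/(4(m+4))\rfloor$ tests. Fix the random choices of the method and all hidden cubes but one, say $C$, and run the method against a solver that ignores $C$. This run is independent of $C$. The true run submits the same cubes up to and including the first non-decoy inside $C$. Hence the ray of $C$ is returned with probability at most $L/Q$.

The expected fraction of $U$ excluded by the first $L$ answers is therefore at most
$$\frac LQ+K\delta\,\frac LQ\le(m+4)\frac LQ\le\frac14 .$$
By Markov's inequality, with probability at least $1/2$ the hidden cubes cover $U$ and yet these answers do not exclude all of $U$. By averaging, some fixed choice of hidden cubes covers $U$ and forces more than $L$ tests with probability at least $1/2$. Since $J+V=\rho J+\beta(\rho)$, the theorem follows from (6.1) and (6.3). □

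An exponential factor is unavoidable on small instances as well.

PROPOSITION 6.2. *Fix a relaxation method, and let $m$ be a sufficiently large multiple of* 20. *There are an infeasible LPCC with $n=m$ and $k=2m+2$, and a correct solver, for which the method solves at least $\kappa\,1.1^m$ relaxations with probability at least $1/2$.*

*Proof.* Choose a uniformly random set $\mathcal I$ of $m/4$ coordinates. Take a zero objective, $w=\mathbf 1-y$, and the side constraints
$$x\le y,\qquad x\le w,\qquad 2\sum_{i=1}^mx_i\ge\frac{3m}5+1,\qquad 2\sum_{i\in\mathcal I}x_i\ge1 .$$
The largest possible $x_i$ is $1/2$ on a free coordinate and $0$ on a fixed one. Thus a cube is infeasible exactly when it fixes at least $2m/5$ coordinates or fixes all of $\mathcal I$. In particular, $\kappa\le2^{m/4}$.

Call a test a *hit* if it fixes all of $\mathcal I$ but fewer than $2m/5$ coordinates. Until a hit occurs, the solver can answer without using the last constraint, and hence independently of $\mathcal I$. Each of its cuts then excludes at most a fraction $2^{-2m/5}$ of the pieces. A given cube is a hit with probability at most
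$$\binom{2m/5}{m/4}\Big/\binom m{m/4}\le(m+1)\,2^{-0.42m}.$$
So with probability $1-o(1)$ there is no hit among the first $2^{2m/5}$ tests. In that case the method needs at least $2^{2m/5}\ge\kappa\,2^{0.15m}\ge\kappa\,1.1^m$ tests. Averaging over $\mathcal I$ completes the proof. □

**Concluding remarks.** Theorems 5.2 and 6.1 replace finite termination by a bound whose exponent is optimal, among relaxation methods, for every power $\rho\ge1$ of the certificate size. The proofs of Theorems 3.2 and 5.2 use only (2.2). They therefore apply equally to the convex quadratic problems of [1], with quadratic programs in place of LPs. Two questions are not settled here: whether the base $1.2258\ldots$ can be reached with master problems as simple as those of Section 3, and what the best base is when the number of side constraints is polynomial in $m$.
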